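\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{{\cal B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal approximation of a locally stationary random process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that, away from its singularities, a continuous random process on $[0,1]$ has an $m$-th quadratic mean derivative with variogram $c(t)|t-s|^{2\beta}+O(|t-s|^{2\beta+\rho})$, where $c(t)>0$, $0<\beta<1$, $\rho>0$. Where this holds, splines with $n$ knots converge at the rate $n^{-r}$, $r=m+\beta$. We determine how far this rate can be improved. No linear method with $n$ random coefficients has a mean error of smaller order than $n^{-\kappa r}$, where $\kappa=1+(2\beta+1/2)/\rho$. For some stationary Gaussian process with such a variogram, $n$ point observations achieve this order. Methods with $k$ coefficients on each of $n/k$ intervals cannot beat $n^{-r}$ if $k=O(n^{1/\kappa})$, and this threshold is sharp. For $k\to\infty$, $k=o(n^{1/\kappa})$, we find the exact constant for the integrated mean square error, allowing an endpoint singularity that a graded mesh removes. Under local stationarity without a remainder bound, the error can decay arbitrarily fast. For stationary processes it can then reach any subexponential rate, but no exponential one.
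\end{abstract}

\textbf{Keywords}: Approximation, local stationarity, sampling design, lower bounds, singularity

\section{Introduction}
Let a random process $X(t)$, $t\in[0,1]$, have $m$ quadratic mean (q.m.) derivatives outside a singular set, and let $X^{(m)}$ be locally stationary there with index $\beta$ (Berman, 1974). This hypothesis gives the exact asymptotics of Hermite spline interpolation: with $n$ knots the error is of order $n^{-r}$, $r=m+\beta$ (Seleznjev, 2000). Abramowicz and Seleznjev (2011) give conditions under which a graded design preserves the asymptotics at an isolated singularity. They also ask how the smoothness of a random function should be measured if the results are to be definitive. Their designs are optimal for a prescribed spline. We study what local stationarity implies for the \emph{best} linear method.

The answer depends on the remainder in Berman's condition. Suppose the relative remainder is $O(|t-s|^\rho)$. Then the least possible order of the error is exactly
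$$
n^{-\kappa r},\qquad \kappa=1+\frac{2\beta+1/2}{\rho}.
$$
It is attained by point observations of a stationary Gaussian process. Hence no power remainder makes the spline rate optimal. For instance, if the variogram is $|t-s|+O(|t-s|^2)$, as for the Ornstein--Uhlenbeck process, the error can be of order $n^{-5/4}$ instead of $n^{-1/2}$, and it cannot be smaller. We also find where the spline rate stops being universal. For methods with $k$ random coefficients on each of $n/k$ intervals, this happens at $k\asymp n^{1/\kappa}$.

The rate $n^{-r}$ is known to be optimal for the worst process in a H\"older class (Buslaev and Seleznjev, 1999). The lower bounds for individual processes known to us use more structure, such as the conditions of Sacks and Ylvisaker (1966) or a lower bound on a spectral density; see Ritter (2000). For variable smoothness, Hashorva et al.\ (2012) discuss optimality among linear methods for multifractional Brownian motion. Two-sided bounds on the variogram are known to give no lower bound. Indeed, a finite-dimensional process can have a variogram comparable to $|t-s|^{2\beta}$ (Assouad, 1983), even with a ratio close to one (Kahane, 1981; Talagrand, 1992). A related example for small deviations is due to Lifshits (see Li and Shao, 2001). To our knowledge, the sharp bounds under local stationarity obtained here are new.

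After fixing the notation, we state the theorems in Section \ref{se:Res}, first for power remainders and then for slower ones. Section \ref{se:Ex} gives examples, and Section \ref{se:Pro} the proofs.

\subsection{Basic notation}
All processes are real, q.m.\ continuous, and have finite second moments. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We put $\|X\|_p:=(\int_0^1\|X(t)\|^pdt)^{1/p}$ for $1\le p<\infty$, and $\|X\|_\infty:=\sup_{[0,1]}\|X(t)\|$. Throughout, $m\ge0$ is an integer, $0<\beta<1$, and
$$
r:=m+\beta,\qquad q:=2\beta+1/2,\qquad \kappa:=1+q/\rho .
$$
The letters $C,C_0,C_1,\ldots$ denote positive constants, which may depend on the process and on the fixed parameters. The \emph{variogram} of $X^{(m)}$ is
$$
D(s,t):=\|X^{(m)}(t)-X^{(m)}(s)\|^2 .
$$

We write $X\in\B^{m,\beta}([a,b],c)$ if $X$ has $m$ continuous q.m.\ derivatives on $[a,b]\subset[0,1]$, $a<b$, and $X^{(m)}$ is \emph{locally stationary} there. That is, $D(s,t)/|t-s|^{2\beta}\to c(t)$ uniformly as $s\to t$, with $c$ positive and continuous. The basic remainder condition is
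\begin{equation}\label{rem}
\bigl|D(s,t)-c(t)|t-s|^{2\beta}\bigr|\le C|t-s|^{2\beta+\rho},\qquad s,t\in[a,b].
\end{equation}
For lower bounds we allow a more general leading term. We write $X\in\B^{m,\beta}_\rho([a,b],c)$ if $X\in\B^{m,\beta}([a,b],c)$ and, for some continuous function $D_0$ and all $s\ne t$ in $[a,b]$,
\begin{equation}\label{rem2}
|\partial_s^3D_0(s,t)|\le C|t-s|^{2\beta-3},\qquad |D(s,t)-D_0(s,t)|\le C|t-s|^{2\beta+\rho}.
\end{equation}
Clearly \eqref{rem} implies \eqref{rem2}. If $D=D_0$, we put $\rho=\infty$ and $\kappa=1$.

An approximation $\hat X$ has \emph{rank} $k$ on an interval if $\hat X(t)=\sum_{i=1}^kf_i(t)\eta_i$ there, with nonrandom measurable $f_i$ and arbitrary $\eta_i\in L^2(\Omega)$. Let
$$
E_{J,k}(X)_p:=\inf\|X-\hat X\|_p ,
$$
where the infimum is over all partitions of $[0,1]$ into at most $J$ intervals and all $\hat X$ of rank $k$ on each interval. This includes all splines of degree less than $k$ with $J$ pieces and freely chosen nonrandom knots. The least error of a linear method with $n$ random coefficients is $d_n(X)_p:=E_{1,n}(X)_p$. If the coefficients must be values $X(t_1),\ldots,X(t_n)$ at some design, we denote the least error by $e_n(X)_p$. Thus $e_n\ge d_n$, and all these errors are nondecreasing in $p$. Recall that $d_n(X)_2^2=\sum_{j>n}\lambda_j$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the kernel $\langle X(s),X(t)\rangle$.

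To pass from $d_n$ to $e_n$ we use Corollary 3.3 of DeVore et al.\ (2013), applied to the compact set $\{X(t):t\in[0,1]\}$; see also Binev et al.\ (2011).

\begin{proposition}\label{pr:greedy}
Choose $t_1,t_2,\ldots$ successively, each at a maximum point of the q.m.\ error of the best linear estimator based on the earlier values. Let $\sigma_n$ be the maximal error after $n$ steps, so that $e_n(X)_\infty\le\sigma_n$. Then $\sigma_{2n}^2\le2\|X\|_\infty d_n(X)_\infty$. If $d_n(X)_\infty=O(n^{-\alpha})$, $\alpha>0$, then $\sigma_n=O(n^{-\alpha})$.
\end{proposition}

\section{Results}\label{se:Res}
The lower bounds need local stationarity on one subinterval only. Any singularities are allowed elsewhere.

\begin{theorem}\label{th:low}
{\rm(i)} If $X\in\B^{m,\beta}([a,b],c)$, then there is $C_0>0$ such that, for every $k\ge1$,
$$
\liminf_{J\to\infty}\,(Jk)^rE_{J,k}(X)_1\ge C_0 .
$$
{\rm(ii)} If $X\in\B^{m,\beta}_\rho([a,b],c)$, $0<\rho\le\infty$, then there is $C_0>0$ such that, for all $J,k\ge1$,
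$$
E_{J,k}(X)_1\ge C_0\min\{(Jk)^{-r},\,k^{-\kappa r}\}.
$$
In particular, $e_n(X)_p\ge d_n(X)_p\ge C_0n^{-\kappa r}$ for $1\le p\le\infty$.
\end{theorem}

\noindent\textbf{Remark 1} By (i), for $\beta<1$ the composite splines in Theorem 1 of Abramowicz and Seleznjev (2011) have the optimal order among all methods of bounded rank. By (ii), they have the optimal order among all linear methods if $|\partial_s^3D(s,t)|\le C|t-s|^{2\beta-3}$ on some subinterval.
\smallskip

With $n=Jk$, the bound in (ii) is of order $n^{-r}$ when $k=O(n^{1/\kappa})$. Below this threshold we can find the constant for $p=2$. We allow a singularity at $0$, subject to the following condition.
\smallskip

\noindent(S) There are an integer $k_0$ and a positive probability density $h$ on $(0,1]$ with the following property. For each $N$, some $\hat X_N$ has rank $k_0$ between consecutive $i/N$-quantiles of $h$, and $\|X-\hat X_N\|_2=O(N^{-r})$.
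\smallskip

\noindent Under its hypotheses, with $p=2$, Theorem 1 of Abramowicz and Seleznjev (2011) gives (S).

\begin{theorem}\label{th:const}
Let $0<\rho<\infty$. For every $a\in(0,1)$, let $X\in\B^{m,\beta}([a,1],c)$ satisfy \eqref{rem} on $[a,1]$, and let {\rm(S)} hold. Put $n=Jk$ and $\gamma=1/(r+1/2)$. If $k\to\infty$ and $k/n^{1/\kappa}\to0$, then
$$
n^rE_{J,k}(X)_2\to a_{m,\beta}\Bigl(\int_0^1c(t)^{\gamma/2}dt\Bigr)^{1/\gamma}<\infty,
\qquad a_{m,\beta}^2:=\frac{\Gamma(2\beta+1)\sin\pi\beta}{2r\,\pi^{2r+1}} .
$$
\end{theorem}

The next theorem shows that the exponent $\kappa$ is exact in both statements.

\begin{theorem}\label{th:sharp}
For every $m\ge0$, $0<\beta<1$ and $0<\rho<\infty$, there is a zero mean stationary Gaussian process $X$ with
$$
D(s,t)=|t-s|^{2\beta}+O(|t-s|^{2\beta+\rho}),\qquad s,t\in[0,1],
$$
which has the following properties for all $1\le p\le\infty$.

{\rm(i)} $e_n(X)_p\asymp d_n(X)_p\asymp n^{-\kappa r}$, and the designs of Proposition \ref{pr:greedy} attain this order.

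{\rm(ii)} $E_{J,k}(X)_p\asymp\min\{(Jk)^{-r},k^{-\kappa r}\}$, uniformly in $J\ge1$ and $k\ge m+1$.

{\rm(iii)} If $n$ is a power of $2$, every linear estimator based on $X^{(l)}(i/n)$, $0\le i\le n$, $0\le l\le m$, has error at least $C_0n^{-r}$.
\end{theorem}

\noindent\textbf{Remark 2} This process satisfies the hypotheses of Theorem \ref{th:const}, yet $n^rE_{J,k}(X)_2\to0$ whenever $k/n^{1/\kappa}\to\infty$. Moreover, $c\equiv1$, so the optimal knot density for Hermite splines is uniform. By (iii), the designs generated by that density fail to have the optimal order, whichever linear estimator is used.
\smallskip

The same exponent governs small deviations.

\begin{corollary}\label{co:small}
If $X\in\B^{m,\beta}_\rho([a,b],c)$ is Gaussian with zero mean, then for small $x>0$,
$$
-\log\mathsf P\Bigl(\int_0^1X(t)^2dt\le x^2\Bigr)\ge C_0x^{-1/(\kappa r)} .
$$
For the process of Theorem \ref{th:sharp} this order is attained, and $\lambda_n\asymp n^{-2\kappa r-1}$.
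\end{corollary}

We turn to remainders that may decay more slowly than any power. A \emph{modulus of order} $\nu>0$ is a continuous nondecreasing function $\eps$ on $(0,1]$ such that $\eps(0+)=0$, $\eps(1)=1$, and $\eps(\delta)\delta^{-\nu}$ is nonincreasing. For $j\ge0$ define $N_j\in[1,2^j]$ and $\Lambda_j$ by
\begin{equation}\label{Nj}
N_j^{\,q}\,\eps(2^{-j}N_j)=1,\qquad \Lambda_j:=N_0+\cdots+N_j .
\end{equation}
The sequence $N_j$ is nondecreasing and tends to infinity. We say that $X^{(m)}$ has stationary increments if it is the restriction to $[0,1]$ of a process on $\R$ with wide sense stationary increments.

\begin{theorem}\label{th:mod}
Let $\eps$ be a modulus of order $\nu<2-2\beta$. Consider the processes for which $X^{(m)}$ has stationary increments and $D(s,t)=|t-s|^{2\beta}(1+O(\eps(|t-s|)))$ on $[0,1]$.

{\rm(i)} For each of them there is $C_0>0$ such that $d_n(X)_1\ge C_02^{-jr}$ for all large $j$ and all $n\le C_0\Lambda_j$.

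{\rm(ii)} For some stationary Gaussian process among them, $d_n(X)_\infty\le C2^{-jr}$ whenever $n\ge C\Lambda_j$.
\end{theorem}

Finally, we describe what follows from Berman's condition alone.

\begin{theorem}\label{th:berman}
{\rm(i)} If $X\in\B^{m,\beta}([0,1],c)$ and $X^{(m)}$ has stationary increments, then $n^{-1}\log d_n(X)_1\to0$.

{\rm(ii)} For every positive sequence $b_n=o(n)$, some stationary Gaussian $X\in\B^{m,\beta}([0,1],1)$ satisfies $e_n(X)_\infty\le\exp(-b_n)$ for all large $n$.

{\rm(iii)} For every positive sequence $b_n$, some Gaussian $X\in\B^{m,\beta}([0,1],1)$ satisfies $e_n(X)_\infty\le\exp(-b_n)$ for all large $n$.
\end{theorem}

\section{Examples}\label{se:Ex}
In all the examples $m=0$.
\smallskip

\noindent\textbf{Example 1} Let $\beta=1/2$ and $\rho=1$, so that $\kappa=5/2$. The Ornstein--Uhlenbeck process with covariance $e^{-|t-s|}/2$ and the process of Theorem \ref{th:sharp} both have the variogram $|t-s|+O(|t-s|^2)$. For both, $E_{J,k}(X)_2\sim\pi^{-1}n^{-1/2}$ when $k\to\infty$ and $k=o(n^{2/5})$. Their least errors from $n$ observations are of orders $n^{-1/2}$ and $n^{-5/4}$, respectively.
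\smallskip

\noindent\textbf{Example 2} For $\beta=1/4$ and $\rho=1$ we have $\kappa=2$, and the least order is attained by an explicit process. With independent standard normal $\zeta_j,\zeta_j'$, let
$$
X(t)=\sum_{j\ge1}j^{-1}\bigl(\zeta_j\cos\pi j^2t+\zeta_j'\sin\pi j^2t\bigr).
$$
The classical expansion of Riemann's function at the origin (see Duistermaat, 1991) gives
$$
D(t,t+\delta)=2\sum_{j\ge1}j^{-2}(1-\cos\pi j^2\delta)=\pi\sqrt2\,\delta^{1/2}+O(\delta^{3/2}),\qquad\delta>0 .
$$
Splines of fixed degree converge at the rate $n^{-1/4}$ at best. Truncation of the series, Proposition \ref{pr:greedy} and Theorem \ref{th:low} give $e_n(X)_p\asymp n^{-1/2}$.
\smallskip

\noindent\textbf{Example 3} Let $B$ be a fractional Brownian motion with index $\beta$, and let $X$ be the process of Theorem \ref{th:sharp} with $\rho\ge1$. The process $B(\sqrt t)$ is the basic singular example of Abramowicz and Seleznjev (2011). Both $B(\sqrt t)$ and $X(\sqrt t)$ are $\beta/2$-H\"older in q.m.\ on $[0,1]$ and have $c(t)=(4t)^{-\beta}$. Both satisfy (S) with the knots $(i/N)^2$. Away from $0$ their variograms differ by $O(|t-s|^{2\beta+\rho})$. A time change does not affect $e_n(\cdot)_\infty$, and Theorem \ref{th:low} applies with $D_0=|\sqrt t-\sqrt s|^{2\beta}$. Hence their least errors are of orders $n^{-\beta}$ and $n^{-\kappa\beta}$.
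\smallskip

\noindent\textbf{Example 4} Let $\eps(\delta)=(1+(\nu/\alpha)\log(1/\delta))^{-\alpha}$, with $\alpha>0$ and $\nu=1-\beta$. Then $\Lambda_j\asymp j^{1+\alpha/q}$. In the class of Theorem \ref{th:mod}, the largest possible order of $-\log d_n(X)_p$ is therefore $n^{q/(q+\alpha)}$. By Proposition \ref{pr:greedy}, the same holds for $e_n$.

\section{Proofs}\label{se:Pro}
The lower bounds use a standard comparison of the trace and the Hilbert--Schmidt norm (see Alon, 2009; sums of squared covariances play a similar role in Kuelbs et al., 1995). Let $\Pi_V$ be the orthogonal projection on a subspace $V$ of a Hilbert space, and let $A=\sum_i\xi_i\otimes\xi_i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{rank}
\sum_i\|\Pi_V\xi_i\|^2=\operatorname{tr}(\Pi_VA)\le(\dim V)^{1/2}\|A\|_{HS},\qquad
\|A\|_{HS}^2=\sum_{i,l}\langle\xi_i,\xi_l\rangle^2 .
\end{equation}

Fix a nonzero $\psi\in C_c^\infty(0,1)$ orthogonal to $1,u,u^2$. To a \emph{block} $I=[x,x+M\tau]\subset[a,b]$ we attach the variables
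$$
\xi_i:=\tau^{-\beta}\int_0^1\psi(u)X^{(m)}(x+(i+u)\tau)\,du,\qquad i=0,\ldots,M-1 .
$$

\begin{lemma}\label{le:block}
Let $X\in\B^{m,\beta}([a,b],c)$ and $|D-D_0|\le C|t-s|^{2\beta}\eps(|t-s|)$. Here $\eps$ is nondecreasing, and $D_0$ is continuous and satisfies the first bound in \eqref{rem2}. There are positive constants $\tau_0,C_1,\ldots,C_4$, independent of the block, such that if $\tau\le\tau_0$ and $M^q\eps(M\tau)\le1$, then
\begin{equation}\label{gram}
C_1\le\|\xi_i\|\le C_2,\qquad\sum_{i,l}\langle\xi_i,\xi_l\rangle^2\le C_3M,
\end{equation}
and, for every closed subspace $V$ of $L^2(\Omega)$,
\begin{equation}\label{avg}
\sum_i\dist(\xi_i,V)\le C_4\,\tau^{-r}\frac{M}{|I|}\int_I\dist(X(t),V)\,dt .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Since $\int\psi=0$,
\begin{equation}\label{pol}
\langle\xi_i,\xi_l\rangle=-\frac{\tau^{-2\beta}}2\iint\psi(u)\psi(v)\,D\bigl(x+(i+u)\tau,\,x+(l+v)\tau\bigr)\,du\,dv .
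\end{equation}
By local stationarity, $\|\xi_i\|^2=c(x+i\tau)\|\int\psi B\|^2+o(1)$ uniformly as $\tau\to0$, where $B$ is a fractional Brownian motion. As $\|\int\psi B\|>0$, this proves the first part of \eqref{gram}. It also bounds the terms with $|i-l|\le1$ in the second part.

Let $|i-l|\ge2$. The quadratic Taylor polynomial of $D_0$ in $u$ is annihilated by $\psi$, so $D_0$ contributes $O(|i-l|^{2\beta-3})$ to \eqref{pol}. This sequence is square summable. The difference $D-D_0$ contributes $O(M^{2\beta}\eps(M\tau))=O(M^{-1/2})$. Squaring and summing gives \eqref{gram}.

Integration by parts gives $\xi_i=(-1)^m\tau^{-r}\int\psi^{(m)}(u)X(x+(i+u)\tau)\,du$. Projecting on $V^\perp$, taking norms and summing over $i$, we obtain \eqref{avg}. \hfill$\square$
\medskip

\noindent\textit{Proof of Theorem \ref{th:low}.} Put $M=Tk$, where $T$ is a fixed integer with $T\ge4C_3/C_1^4$. Consider a block satisfying the conditions of Lemma \ref{le:block}, and let $\dim V\le k$. By \eqref{rank} and \eqref{gram},
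$$
C_2\sum_i\dist(\xi_i,V)\ge\sum_i\dist(\xi_i,V)^2\ge C_1^2M-(C_3kM)^{1/2}\ge C_1^2M/2 .
$$
By \eqref{avg}, the mean of $\dist(X(t),V)$ over the block is at least $C_5\tau^r$.

Suppose also that $M\tau\le(b-a)/(2J)$. Then $[a,b]$ contains at least $2J$ consecutive blocks, of total length at least $(b-a)/2$. For any partition into $J$ intervals, at least half of these blocks have no breakpoint in their interior. On such a block $\hat X$ takes values in one space of dimension at most $k$. Hence
$$
E_{J,k}(X)_1\ge C_5(b-a)\tau^r/4 .
$$

For (i), take $D_0=c(t)|t-s|^{2\beta}$, and let $\eps(\delta)$ be the supremum of $|D-D_0|/|t-s|^{2\beta}$ over $0<|t-s|\le\delta$. Then $\eps(0+)=0$. For fixed $k$ and large $J$ we may therefore use $\tau=(b-a)/(2JM)$. The constants do not depend on $k$.

For (ii), take $\eps(\delta)=\delta^\rho$, or $\eps=0$ if $\rho=\infty$. All the conditions hold for $\tau=\min\{\tau_0,(b-a)/(2JM),M^{-\kappa}\}$, since $q+\rho=\kappa\rho$ for finite $\rho$. \hfill$\square$
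\medskip

\noindent\textit{Proof of Theorem \ref{th:const}.} The condition on $k$ means that $k^qJ^{-\rho}\to0$. Fix $a\in(0,1)$ and $T>0$. For an interval $I$, let $\Delta_k(I)$ be the least value of $\int_I\|X(t)-\hat X(t)\|^2dt$ over $\hat X$ of rank $k$. We first show that
\begin{equation}\label{local}
\Delta_k([x,x+\ell])=a_{m,\beta}^2\,c(x)\,\ell^{2r+1}k^{-2r}(1+o(1)),
\end{equation}
uniformly over $[x,x+\ell]\subset[a,1]$ with $\ell\le T/J$.

For $u\in[0,1]$ put $Y(u)=c(x)^{-1/2}\ell^{-\beta}(X^{(m)}(x+\ell u)-X^{(m)}(x))$. Let $Z={\cal I}^mY$, where $\cal I$ denotes integration from $0$. By \eqref{rem} and the symmetry of $D$, we have $|c(t)-c(s)|\le C|t-s|^\rho$. So, by polarization, $\langle Y(u),Y(v)\rangle$ differs from the covariance of $B$ by $O(\ell^\rho)$, uniformly in $u,v$. The second moment operator of $Z$ is thus
$$
Q=Q_0+{\cal I}^mR\,({\cal I}^m)^*,\qquad\|R\|_{HS}\le C\ell^\rho,
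$$
where $Q_0$ is the covariance operator of ${\cal I}^mB$. It is known that
$$
\lambda_j(Q_0)\sim2r\,a_{m,\beta}^2\,j^{-2r-1}
$$
(Bronski, 2003, for $m=0$; Nazarov and Nikitin, 2005). The singular values satisfy $s_j(R)\le C\ell^\rho j^{-1/2}$ and $s_j({\cal I}^m)\le Cj^{-m}$. The product inequality for singular values gives
$$
s_j(Q-Q_0)\le C\ell^\rho j^{-2m-1/2}=C\ell^\rho j^q\,j^{-2r-1}.
$$
We apply Weyl's inequalities
$$
\lambda_{j+i}(Q_0)-s_{i+1}(Q-Q_0)\le\lambda_j(Q)\le\lambda_{j-i}(Q_0)+s_{i+1}(Q-Q_0)
$$
with $i=\lfloor\theta j\rfloor$ and arbitrarily small fixed $\theta>0$. Since $\ell^\rho k^q\to0$, we get $\lambda_j(Q)\sim\lambda_j(Q_0)$ uniformly for $k/2\le j\le Sk$, for each fixed $S$. Further, $\|Y(u)-Y(v)\|\le C|u-v|^\beta$, so piecewise Taylor approximation of $Z$ gives $\sum_{j>Sk}\lambda_j(Q)\le C(Sk)^{-2r}$. Therefore $\sum_{j>k'}\lambda_j(Q)\sim a_{m,\beta}^2k^{-2r}$ whenever $|k'-k|\le m+1$. Finally, $X(x+\ell u)-c(x)^{1/2}\ell^rZ(u)$ is a polynomial of degree at most $m$, so it has rank $m+1$. This proves \eqref{local}.

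Write $\Phi(a)=\int_a^1c^{\gamma/2}$ and note that $\gamma/2=1/(2r+1)$. Any partition into $J$ intervals, restricted to $[a,1]$, can be refined to at most $J'=J(1+1/T)+2$ intervals $[x_i,x_i+\ell_i]$ with $\ell_i\le T/J$. Refinement does not increase the least error. H\"older's inequality gives
$$
\sum_ic(x_i)\ell_i^{2r+1}\ge(J')^{-2r}\Bigl(\sum_ic(x_i)^{\gamma/2}\ell_i\Bigr)^{2r+1}.
$$
The last sum tends to $\Phi(a)$, uniformly over the partitions. Using \eqref{local} and then letting $T\to\infty$ and $a\to0$, we obtain
\begin{equation}\label{liminf}
\liminf n^{2r}E_{J,k}(X)_2^2\ge a_{m,\beta}^2\Phi(0)^{2r+1}.
\end{equation}

For the upper bound fix $\theta\in(0,1)$. Divide $[a,1]$ into $\lfloor(1-\theta)J\rfloor$ intervals with equal integrals of $c^{\gamma/2}$. Their lengths are $O(1/J)$, so \eqref{local} applies. On $[0,a]$ we use $\hat X_N$ from (S). This interval meets at most $NH(a)+1$ quantile cells, where $H(a)=\int_0^ah$. On a union of $\lfloor k/k_0\rfloor$ consecutive cells, $\hat X_N$ has rank $k$. For large $n$, the remaining $\lceil\theta J\rceil$ intervals therefore suffice for some $N\ge\theta n/(2k_0H(a))$. Thus
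$$
\limsup n^{2r}E_{J,k}(X)_2^2\le a_{m,\beta}^2(1-\theta)^{-2r}\Phi(a)^{2r+1}+C(H(a)/\theta)^{2r},
$$
with $C$ independent of $a$ and $\theta$. Together with \eqref{liminf}, this shows that $\Phi(0)<\infty$. Now let $a\to0$ and then $\theta\to0$. \hfill$\square$
\medskip

The extremal processes have discrete spectral measures. We build them from measures with few atoms whose Fourier coefficients show square root cancellation. Gauss sums are a classical source of such examples in power sum problems (see Montgomery, 1994, Ch.~5). Here the coefficients must also be much smaller at low frequencies, and no logarithm may be lost. Write $e(x)=\exp(2\pi\ii x)$. For an integer $L\ge3$ put
$$
G(u):=\min\{u^\beta,u^L\},\qquad u\ge0 .
$$
This function is increasing, and $G(uv)\le v^LG(u)$ for $v\ge1$.

\begin{lemma}\label{le:atoms}
For every real $N\ge1$ there is a symmetric probability measure $\mu$ on $\R/\Z$ with at most $CN$ atoms such that $\hat\mu(l):=\int e(l\omega)\mu(d\omega)$ satisfies
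$$
|\hat\mu(l)|\le CN^{-1/2}G(|l|/N),\qquad l\in\Z\setminus\{0\}.
$$
The constant $C$ depends only on $\beta$ and $L$.
\end{lemma}

\noindent\textit{Proof.} Take a prime $P\in(2N,4N]$. We first find $\theta_0,\ldots,\theta_{P-1}$ for which the sums
$$
S(v,l):=\frac1P\sum_{i=0}^{P-1}e(li/P+v\theta_i)
$$
satisfy
\begin{equation}\label{gauss}
|S(v,l)|\le CP^{-1/2}|v|^\beta,\qquad v,l\in\Z,\ v\ne0 .
\end{equation}
Let $\theta_i=i^2/P+\eta_i$, with $\eta_i$ independent and uniform on $[0,1/P]$. If $P\nmid v$, the quadratic Gauss sum has modulus $P^{1/2}$, so $|\mathsf ES(v,l)|\le P^{-1/2}$. If $P\mid v$, then $\mathsf Ee(v\eta_i)=0$, so $\mathsf ES(v,l)=0$.

Next, $|e(v\eta_i)-\mathsf Ee(v\eta_i)|\le2\pi\min\{1,|v|/P\}$. By Hoeffding's inequality for the real and imaginary parts, the bound
$$
|S(v,l)-\mathsf ES(v,l)|\le8\pi P^{-1/2}\min\{1,|v|/P\}\sqrt{\log(4P|v|)}
$$
fails with probability at most $4(4P|v|)^{-2}$. These probabilities sum to less than $1$ over $v\ne0$ and $l$ modulo $P$. So all the bounds hold for some choice of the $\eta_i$. The factor $\min\{1,|v|/P\}\sqrt{\log(4P|v|)}$ is at most $|v|^\beta P^{-\beta}\sqrt{\log4P^2}$ if $|v|\le P$, and at most $\sqrt{\log4v^2}$ otherwise. This proves \eqref{gauss}.

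Let $\chi$ be the $L$-fold convolution of the indicator of $[-1/2,1/2]$, so that $\hat\chi(u)=(\sin\pi u/\pi u)^L$. Define
$$
\mu_0:=\frac1P\sum_{i=0}^{P-1}\ \sum_{y\in\theta_i+\Z}\chi(y)\,\delta_{(i+y)/P}.
$$
This positive measure has at most $LP$ atoms. Poisson summation in $y$ gives
$$
\hat\mu_0(l)=\sum_{v\in\Z}\hat\chi(l/P-v)S(v,l).
$$
In particular $\hat\mu_0(0)=1$. For $l\ne0$ the term $v=0$ vanishes, since $S(0,l)=0$ if $P\nmid l$ and $\hat\chi(l/P)=0$ otherwise.

For $|u|\le1/2$ and $v\ne0$ we have $|\hat\chi(u-v)|\le(2|u|/|v|)^L$. For $|u|>1/2$ we use $|\hat\chi(u-v)|\le C(1+|u-v|)^{-L}$ and $|v|^\beta\le|u|^\beta+|u-v|^\beta$. In both cases $\sum_{v\ne0}|\hat\chi(u-v)||v|^\beta\le CG(|u|)$. By \eqref{gauss}, $\mu_0$ satisfies the required bound, and so does its symmetrization $\mu$. \hfill$\square$
\medskip

\noindent\textit{The construction.} Let $\eps$ be a modulus of order $\nu$, define $N_j$ by \eqref{Nj}, and fix an integer $L>2+\nu$. Let $\phi_*\ne0$ be an even Schwartz function with nonnegative Fourier transform. Put
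$$
\phi(x):=C_*\int_1^2u^{-2r}\phi_*(ux)\frac{du}u=\int w(\omega)e(\omega x)\,d\omega,\qquad\phi_m:=(-1)^m\phi^{(2m)} .
$$
Then $w\ge0$ is an even Schwartz function. The dyadic intervals $[2^j,2^{j+1}]$ cover $(0,\infty)$, so for a suitable $C_*>0$,
\begin{equation}\label{decomp}
\sum_{j\in\Z}2\cdot4^{-j\beta}\bigl(\phi_m(0)-\phi_m(2^j\delta)\bigr)
=2C_*(-1)^m\int_0^\infty\frac{\phi_*^{(2m)}(0)-\phi_*^{(2m)}(u\delta)}{u^{1+2\beta}}\,du=|\delta|^{2\beta}.
\end{equation}
Let $D_-(\delta)$ be the sum of the terms with $j<0$. Clearly $D_-(\delta)=O(\delta^2)$. We choose $\phi_*$ so that one of the following holds:
\smallskip

(a) $\phi$ is supported in $[-1/4,1/4]$;

(b) $w$ has compact support; in this case we assume $\nu<2-2\beta$.
\smallskip

Let $\mu_j$ be the measure of Lemma \ref{le:atoms} for $N=N_j$, extended periodically to $\R$. Let $U_j$, $j\ge0$, be independent zero mean stationary Gaussian processes with spectral measures $w\,d\mu_j$. Since $\mu_j$ has mass one per period, each q.m.\ derivative of $U_j$ is bounded uniformly in $j$. Expanding $\mu_j$ in a Fourier series gives
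\begin{equation}\label{cov}
\langle U_j(x),U_j(0)\rangle=\sum_{l\in\Z}\hat\mu_j(l)\phi(x-l).
\end{equation}
Define
\begin{equation}\label{Xplus}
X_+(t):=\sum_{j\ge0}2^{-jr}U_j(2^jt).
\end{equation}
This series may be differentiated $m$ times in q.m. Let $D_+(\delta)$ be the variogram of $X_+^{(m)}$ at lag $\delta$.

\begin{lemma}\label{le:vario}
In both cases, $D_+(\delta)+D_-(\delta)=\delta^{2\beta}(1+O(\eps(\delta)))$ for $0<\delta\le1$.
\end{lemma}

\noindent\textit{Proof.} By \eqref{decomp} and \eqref{cov},
$$
D_+(\delta)+D_-(\delta)-\delta^{2\beta}=-2\sum_{j\ge0}4^{-j\beta}R_j(2^j\delta),\qquad
R_j(x):=\sum_{l\ne0}\hat\mu_j(l)\bigl(\phi_m(x-l)-\phi_m(l)\bigr).
$$
For $x\ge1/2$ we have $|l|\le2x(1+|x-l|)$ and $|l|\le2x|l|$. Lemma \ref{le:atoms} and the rapid decay of $\phi_m$ therefore give
\begin{equation}\label{Rj}
|R_j(x)|\le CN_j^{-1/2}G(x/N_j),\qquad x\ge1/2 .
\end{equation}

Put $\ell_j=2^{-j}N_j$ and $z_j=\delta/\ell_j$. By \eqref{Nj} and the definition of a modulus,
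\begin{equation}\label{weight}
4^{-j\beta}N_j^{-1/2}=\ell_j^{2\beta}\eps(\ell_j)\le\delta^{2\beta}\eps(\delta)\,z_j^{-2\beta}\max\{1,z_j^{-\nu}\}.
\end{equation}
Also $\ell_j^q\eps(\ell_j)=2^{-jq}$, which implies $z_{j+1}/z_j=\ell_j/\ell_{j+1}\ge2^{q/(q+\nu)}$. So $z_j$ grows at least geometrically, and the terms with $2^j\delta\ge1/2$ contribute at most
$$
C\delta^{2\beta}\eps(\delta)\sum_j\min\{z_j^{-\beta},z_j^{L-2\beta-\nu}\}\le C\delta^{2\beta}\eps(\delta).
$$

Now let $x=2^j\delta<1/2$. In case (a), $R_j(x)=0$. In case (b), the function $R_j$ is even, $R_j(0)=0$, and $|R_j''|\le CN_j^{-1/2-L}$ on $[0,1/2]$. Since $z_j=x/N_j<1$ and $L>2\beta+\nu$, \eqref{weight} gives
$$
4^{-j\beta}|R_j(x)|\le C\delta^{2\beta}\eps(\delta)\,x^{2-2\beta-\nu}.
$$
The exponent of $x$ is positive, so these terms also sum to $O(\delta^{2\beta}\eps(\delta))$. \hfill$\square$
\medskip

\noindent\textit{Proof of Theorem \ref{th:sharp}.} We use case (a) with $\eps(\delta)=\delta^\rho$ and $\nu=\rho$. Then $N_j=2^{j/\kappa}$.

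We first supply the term $D_-$ by a process of finite rank. We have
$$
D_-(\delta)=\int\frac{2(1-\cos2\pi\omega\delta)}{\omega^2}\,\sigma(d\omega),\qquad
\frac{d\sigma}{d\omega}=\sum_{j<0}2^{-j(2r+1)}(2\pi\omega)^{2m}\omega^2w(2^{-j}\omega).
$$
The measure $\sigma$ is symmetric, and all its moments are finite because $\beta<1$. Let $\sigma'$ be its Gauss quadrature with $2L$ nodes. The weights are positive, the nodes are symmetric and nonzero, and the moments up to order $4L-1$ agree with those of $\sigma$. Let $X_-$ be a zero mean stationary Gaussian process, independent of the $U_j$, with spectral measure $(2\pi\omega)^{-2m}\omega^{-2}\sigma'(d\omega)$. It has rank $2L$. By Taylor's formula, the variogram of $X_-^{(m)}$ is $D_-(\delta)+O(\delta^{4L+2})$. By Lemma \ref{le:vario}, $X:=X_-+X_+$ has the required variogram.

(i) Fix $j$. For $0\le i\le j$, retain in $U_i$ the frequencies $|\omega|\le\Omega_i:=2^{(j-i)/(2\kappa)}$. Retain $X_-$, and discard all $U_i$ with $i>j$. The resulting approximation has rank at most
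$$
2L+C\sum_{i\le j}N_i\Omega_i\le C2^{j/\kappa}.
$$
As $w$ decays rapidly and $\mu_i$ has mass one per period, the discarded part of $U_i$, $i\le j$, has norm at most $C\Omega_i^{-2\kappa(r+1)}$. The error at each $t$ is thus at most
$$
C\sum_{i\le j}2^{-ir}2^{-(j-i)(r+1)}+C\sum_{i>j}2^{-ir}\le C2^{-jr}.
$$
Hence $d_n(X)_\infty=O(n^{-\kappa r})$. Proposition \ref{pr:greedy} and Theorem \ref{th:low}(ii) give (i).

(ii) We have $E_{J,k}(X)_p\le d_k(X)_p\le Ck^{-\kappa r}$. Taylor polynomials of degree $m$ on $J\lfloor k/(m+1)\rfloor$ equal cells give $E_{J,k}(X)_p\le C(Jk)^{-r}$. The lower bound is Theorem \ref{th:low}(ii).

(iii) Let $n=2^j$ and $\dist(nt,\Z)>1/4$. By \eqref{cov} and (a), the variable $U_j(nt)$ is orthogonal to the values of $U_j$ and its derivatives at all integers. It is therefore orthogonal to all the observations, and also to $X(t)-n^{-r}U_j(nt)$. Every linear estimator thus has error at least $n^{-r}\|U_j(nt)\|=n^{-r}\phi(0)^{1/2}$ at $t$. Such points $t$ fill half of $[0,1]$. \hfill$\square$
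\medskip

\noindent\textit{Proof of Corollary \ref{co:small}.} Put $\alpha=\kappa r$ and $T_n=\sum_{j>n}\lambda_j$. By Theorem \ref{th:low}, $T_n\ge C_1n^{-2\alpha}$. The probability in question is $p(x)=\mathsf P(\sum\lambda_j\zeta_j^2\le x^2)$, with independent standard normal $\zeta_j$. For $u>0$, the exponential Chebyshev inequality gives
$$
\log p(x)\le ux^2-\tfrac12\sum_j\log(1+2u\lambda_j)\le ux^2-\tfrac12\sum_j\min\{1,u\lambda_j\}\le ux^2-\tfrac12\min\{n,uT_n\}.
$$
Take $u=n^{1+2\alpha}/C_1$ and $n=\lfloor(C_1/4x^2)^{1/(2\alpha)}\rfloor$. Then $\log p(x)\le-n/4$, as required.

For the process of Theorem \ref{th:sharp}, $T_n\asymp n^{-2\alpha}$. Monotonicity of $\lambda_n$ then gives $\lambda_n\asymp n^{-2\alpha-1}$. Choose $n\asymp x^{-1/\alpha}$ with $T_n\le x^2/4$. Markov's inequality for the tail of the series gives
$$
p(x)\ge\tfrac12\prod_{j\le n}\mathsf P\bigl(\lambda_j\zeta_j^2\le x^2/(2n)\bigr)\ge\tfrac12\prod_{j\le n}C_2(j/n)^{\alpha+1/2}\ge\exp(-Cn).\eqno\square
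$$

\noindent\textit{Proof of Theorem \ref{th:mod}.} (ii) Take $X=X_+$ in case (b). Since $D_-(\delta)=O(\delta^2)$ and $\delta^{2-2\beta}\le\delta^\nu\le\eps(\delta)$, Lemma \ref{le:vario} gives the required variogram. Each $U_i$ has rank at most $CN_i$. Truncating \eqref{Xplus} after the $j$-th term proves the bound.

(i) We show that stationarity makes the dimensions needed at different scales add up. For some symmetric measure $F$,
$$
D(s,t)=\int\Bigl|\int_s^t\exp(\ii\omega u)\,du\Bigr|^2F(d\omega).
$$
So the closed span of the increments of $X^{(m)}$ embeds isometrically in $L^2(F)$, regarded as a real Hilbert space. Averaging the bound $D(0,\delta)\le C\delta^{2\beta}$ over $0<\delta\le\tau$ gives
\begin{equation}\label{spec}
\int\min\{1,\tau^2\omega^2\}\,\omega^{-2}F(d\omega)\le C\tau^{2\beta},\qquad0<\tau\le1 .
\end{equation}
The image of a variable $\xi$ of a block with step $\tau$ has modulus $\tau^{-\beta}|\Psi(\tau\omega)/\omega|$, where $\Psi(y)=\int\psi(u)\exp(\ii yu)\,du$. For $K>1$, let $\xi'$ be this image multiplied by the indicator of the band $1/K\le\tau|\omega|\le K$. Since $|\Psi(y)|\le C\min\{|y|^3,|y|^{-1}\}$, \eqref{spec} gives $\|\xi-\xi'\|^2\le CK^{-2}$.

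Let $\dim V\le n$ and $\Delta=\int_0^1\dist(X(t),V)\,dt$. Fix $l_0$ with $2^{-l_0}\le\tau_0$. For $l_0\le l\le j$, Lemma \ref{le:block} applies with $\tau=2^{-l}$ and $M_l=\lfloor N_l\rfloor$. Consecutive blocks of this size cover at least half of $[0,1]$. So we can choose one on which the mean of $\dist(X(t),V)$ is at most $2\Delta$. Denote its variables by $\xi_{l,i}$ and put $M=\sum_lM_l$. By \eqref{avg},
\begin{equation}\label{multi}
\sum_{l,i}\dist(\xi_{l,i},V)\le C2^{jr}M\Delta .
\end{equation}

Let $V'\subset L^2(F)$ be the image of the projection of $V$ on the span of the increments. Then $\dim V'\le n$ and $\dist(\xi_{l,i},V)\ge\dist(\xi_{l,i},V')$. The operator $A_l=\sum_i\xi'_{l,i}\otimes\xi'_{l,i}$ is a compression of $\sum_i\xi_{l,i}\otimes\xi_{l,i}$, so $\|A_l\|_{HS}^2\le C_3M_l$. If $2^{|l-l'|}>K^2$, the bands are disjoint and $A_lA_{l'}=0$. Hence $\|\sum_lA_l\|_{HS}^2\le C_KM$. By \eqref{rank},
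$$
\sum_{l,i}\|\Pi_{V'}\xi_{l,i}\|^2\le2(C_KnM)^{1/2}+CK^{-2}M .
$$
Fix $K$ large, and let $n/M$ be at most a small constant. The right side is then at most $C_1^2M/2$. By \eqref{gram}, the left side of \eqref{multi} is at least $C_1^2M/(2C_2)$, so $\Delta\ge C_02^{-jr}$. It remains to note that $M\asymp\Lambda_j$ for large $j$. \hfill$\square$
\medskip

\noindent\textit{Proof of Theorem \ref{th:berman}.} Let $K_j\ge1$, $K_0=1$ and $K_j\to\infty$. Then
\begin{equation}\label{slow}
\eps(\delta):=\sup_{j\ge0}K_j^{-q}\min\{1,(2^j\delta)^{1-\beta}\}
\end{equation}
is a modulus of order $1-\beta$ with $\eps(2^{-j})\ge K_j^{-q}$. By \eqref{Nj}, $N_j\le K_j$.

(i) The function $c$ is constant, and we may take $c=1$. If $K_j$ grows slowly enough, the relative remainder in Berman's condition is $O(\eps(|t-s|))$. Since $\Lambda_j/j\to\infty$, the least $j$ with $n\le C_0\Lambda_j$ is $o(n)$. Theorem \ref{th:mod}(i) gives the assertion.

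For (ii) and (iii) it suffices to bound $d_n$ instead of $e_n$. Indeed, we may replace $b_n$ by $2\max\{b_{2n},b_{2n+1}\}+\sqrt n$ and apply Proposition \ref{pr:greedy}. Choose positive integers $j(n)$ with $j(n)/(1+b_n)\to\infty$, and with $j(n)=o(n)$ in case (ii). Put $y_n=(n/j(n))^{1/2}$ in case (ii), and $y_n=n^{1/3}$ in case (iii). For $j\ge1$ let
$$
K_j=\max\bigl\{1,\ \inf\{y_n:j(n)\ge j\}\bigr\}.
$$
Then $K_j\to\infty$, and the modulus \eqref{slow} has $N_{j(n)}\le y_n$ for large $n$.

(ii) Here $\Lambda_{j(n)}\le(j(n)+1)y_n=o(n)$. The process of Theorem \ref{th:mod}(ii) therefore has $d_n(X)_\infty\le C2^{-j(n)r}\le\exp(-b_n)$ for large $n$.

(iii) As in Assouad (1983), we let distant scales share coordinates. In case (b) of the construction, $U_j$ takes values in a space $W_j$ of dimension at most $\lceil CN_j\rceil$. Put $n_j=\lceil CN_j\rceil\lceil N_j+1\rceil$. Choose successively linear isometries $O_j:W_j\to\R^{n_j}\subset\ell^2$ such that $O_jW_j$ is orthogonal to $O_iW_i$ whenever $j-N_j\le i<j$. The dimension $n_j$ leaves room for this. Identify $\ell^2$ with the span of independent standard normal variables, and put
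$$
X(t):=\sum_{j\ge0}2^{-jr}O_jU_j(2^jt).
$$
The terms up to $j(n)$ lie in a space of dimension $O(y_n^2)=o(n)$. So $d_n(X)_\infty\le C2^{-j(n)r}\le\exp(-b_n)$ for large $n$.

It remains to check local stationarity. At lag $\delta=|t-s|$, the increment of the $m$-th derivative of the $j$-th term has norm at most $C\delta^\beta f(2^j\delta)$, where $f(x)=\min\{x^{1-\beta},x^{-\beta}\}$. Hence
$$
\delta^{-2\beta}|D(s,t)-D_+(\delta)|\le C\sum_{0\le i<j-N_j}f(2^i\delta)f(2^j\delta).
$$
Fix $T>0$. Only finitely many terms have $N_j<T$, and they tend to $0$ with $\delta$. In each of the other terms, $2^i\delta$ or $2^j\delta$ lies outside $[2^{-T/2},2^{T/2}]$. Their sum is thus at most $C2^{-T\min\{\beta,1-\beta\}/2}$. Since $T$ is arbitrary and $D_+(\delta)\sim\delta^{2\beta}$, we conclude that $X\in\B^{m,\beta}([0,1],1)$. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
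\item Abramowicz, K.\ and Seleznjev, O.\ (2011). Spline approximation of a random process with singularity. \emph{J.\ Statist.\ Plann.\ Inference} 141, 1333--1342; arXiv:1004.5289.
\item Alon, N.\ (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin.\ Probab.\ Comput.} 18, 3--15.
\item Assouad, P.\ (1983). Plongements lipschitziens dans $\R^n$. \emph{Bull.\ Soc.\ Math.\ France} 111, 429--448.
\item Berman, S.M.\ (1974). Sojourns and extremes of Gaussian processes. \emph{Ann.\ Probab.} 2, 999--1026.
\item Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Wojtaszczyk, P.\ (2011). Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J.\ Math.\ Anal.} 43, 1457--1472.
\item Bronski, J.C.\ (2003). Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{J.\ Theoret.\ Probab.} 16, 87--100.
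\item Buslaev, A.P.\ and Seleznjev, O.\ (1999). On certain extremal problems in theory of approximation of random processes. \emph{East J.\ Approx.} 5, 467--481.
\item DeVore, R., Petrova, G., and Wojtaszczyk, P.\ (2013). Greedy algorithms for reduced bases in Banach spaces. \emph{Constr.\ Approx.} 37, 455--466.
\item Duistermaat, J.J.\ (1991). Selfsimilarity of ``Riemann's nondifferentiable function''. \emph{Nieuw Arch.\ Wisk.} (4) 9, 303--337.
\item Hashorva, E., Lifshits, M., and Seleznjev, O.\ (2012). Approximation of a random process with variable smoothness. arXiv:1206.1251.
\item Kahane, J.-P.\ (1981). H\'elices et quasi-h\'elices. In: \emph{Mathematical Analysis and Applications, Part B}, Academic Press, 417--433.
\item Kuelbs, J., Li, W.V., and Shao, Q.-M.\ (1995). Small ball probabilities for Gaussian processes with stationary increments under H\"older norms. \emph{J.\ Theoret.\ Probab.} 8, 361--386.
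\item Li, W.V.\ and Shao, Q.-M.\ (2001). Gaussian processes: inequalities, small ball probabilities and applications. In: \emph{Handbook of Statistics} 19, North-Holland, 533--597.
\item Montgomery, H.L.\ (1994). \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. Amer.\ Math.\ Soc.
\item Nazarov, A.I.\ and Nikitin, Ya.Yu.\ (2005). Logarithmic $L_2$-small ball asymptotics for some fractional Gaussian processes. \emph{Theory Probab.\ Appl.} 49, 645--658.
\item Ritter, K.\ (2000). \emph{Average-Case Analysis of Numerical Problems}. Springer.
\item Sacks, J.\ and Ylvisaker, D.\ (1966). Designs for regression problems with correlated errors. \emph{Ann.\ Math.\ Statist.} 37, 66--89.
\item Seleznjev, O.\ (2000). Spline approximation of random processes and design problems. \emph{J.\ Statist.\ Plann.\ Inference} 84, 249--262.
\item Talagrand, M.\ (1992). Approximating a helix in finitely many dimensions. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 28, 355--363.
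\end{list}
\end{document}
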